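# Payoff-Based Learning of Nash Equilibria in Convex Games: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex games in which each agent observes only the realized value of its own cost. Tatarenko and Kamgarpour (2016) stated that a projected Gaussian sampling algorithm converges to a Nash equilibrium whenever the game mapping is pseudo-monotone. That statement is false, as its authors later noted, so it cannot be proved at full strength. We give a complete disproof and one short proof of two corrected versions, both for non-increasing sampling variance. The first keeps the algorithm and adds one condition on the game. The second keeps the whole class of games and the whole conclusion, and adds a running average to the update. Both follow from a single pathwise inequality.

**Keywords:** learning in games, payoff-based information, pseudo-monotone mappings

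## 1. Introduction

Participants in an electricity market or a congested network can often measure what they pay without knowing how the payment depends on their decisions. Such systems are modeled by games with payoff-based information, and the basic question is whether the agents can still learn a Nash equilibrium. This paper concerns the main theorem of Tatarenko and Kamgarpour (2016). It asserts that a projected Gaussian sampling algorithm learns an equilibrium almost surely in convex games with a pseudo-monotone game mapping.

Later work showed that the assertion is too strong. Grammatico (2018) gave a counterexample for a related gradient scheme. Tatarenko and Kamgarpour (2018) inferred from it that their own algorithm can fail. They proved convergence under strict monotonicity, and remarked that a weaker condition, which still forces a unique equilibrium, suffices. Bravo et al. (2018) treated strictly monotone games by bandit mirror descent. Pseudo-monotone plus mappings were treated with extragradient-type methods by Kannan and Shanbhag (2014) and, for payoff-based information, by Huang and Hu (2023a).

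Larger classes of games have been reached by changing the algorithm. Tatarenko and Kamgarpour (2019) cover monotone games with a vanishing Tikhonov term. Huang and Hu (2023b) cover merely coherent games, which include the pseudo-monotone ones, using several cost queries per iteration. Another remedy is to pull each action toward its own running average. This is the lagging anchor of Dahl (2002) and the Heavy Anchor dynamics of Gadjov and Pavel (2021), who prove convergence in unconstrained monotone games in continuous time with exact gradients. Krilašević and Grammatico (2021) prove practical stability of an extremum seeking version, again without constraints.

We prove three things.

1. The original algorithm converges under one extra condition on the game, which allows multiple equilibria (Theorem 2(a)).
2. With an anchor of any fixed positive weight, it converges in every game of the original class, with the same step sizes and one cost query per iteration (Theorem 2(b)). To our knowledge this is new, although the anchor and its Lyapunov function are those of Gadjov and Pavel.
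3. The original statement is false (Theorem 3). The game used is the known one, and we supply a proof for the actual projected stochastic iteration.

In the first two results the sampling variance is non-increasing. Section 4.3 shows that some such regularity is needed.

The proofs of Tatarenko and Kamgarpour and of Bravo et al. pass through smoothed cost functions and their gradients. We replace that step by the mean value theorem. We also need neither the Robbins–Siegmund theorem nor a regularization path. Convergence of square-integrable martingales gives an inequality valid for all comparison points at once, and the rest is deterministic. The outline is the classical quasi-Fejér one (see Combettes and Pesquet, 2015), with the noise handled along sample paths as in Kushner and Clark (1978).

Section 2 describes the games. Section 3 states and proves the convergence theorem. Section 4 contains the counterexamples, and Section 5 concludes.

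**Notations and basic definitions.** We write $[N]=\{1,\dots,N\}$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The block of a vector $a$ belonging to player $i$ is $a^i$, and the other blocks form $a^{-i}$. The projection onto a closed convex set $X$ is $\mathrm{Proj}_X$, a non-expansive map. The letter $C$ denotes a deterministic constant, independent of time, that may change from line to line.

**Definition 1.** A mapping $M$ is *pseudo-monotone* on $X$ if, for all $x,y\in X$,
$$(M(y),x-y)\ge0\ \Longrightarrow\ (M(x),x-y)\ge0 .$$
It is *pseudo-monotone plus* if, in addition, $(M(y),x-y)\ge0$ and $(M(x),x-y)=0$ together imply $M(x)=M(y)$.

## 2. Problem Formulation

### 2.1 Games and Nash Equilibria

Player $i\in[N]$ has a nonempty action set $A_i\subset\mathbb R^d$ and a cost $J_i:\mathbb R^{Nd}\to\mathbb R$. Put $A=A_1\times\dots\times A_N$. The *game mapping* $M$ has blocks $M^i(a)=\nabla_{a^i}J_i(a)$. The following three assumptions are those of Tatarenko and Kamgarpour (2016).

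**Assumption 1.** Each $A_i$ is compact and convex. Each $J_i$ is continuously differentiable, and convex in $a^i$.

**Assumption 2.** $M$ is $L$-Lipschitz on $\mathbb R^{Nd}$ and pseudo-monotone on $A$.

**Assumption 3.** Each $|J_i(a)|$ is bounded by a polynomial in $\|a\|$.

**Definition 2.** A point $a^*\in A$ is a *Nash equilibrium* if, for every $i$, the action $a^{*i}$ minimizes $J_i(\cdot,a^{*-i})$ over $A_i$.

### 2.2 Equilibria and Variational Inequalities

By convexity, $a^{*i}$ is such a minimizer exactly when $(M^i(a^*),a^i-a^{*i})\ge0$ for all $a^i\in A_i$. Since $A$ is a product, $a^*\in A$ is a Nash equilibrium exactly when
$$(M(a^*),a-a^*)\ge0\quad\text{for all }a\in A. \tag{1}$$
The solutions of (1) are the fixed points of $a\mapsto\mathrm{Proj}_A[a-M(a)]$, so one exists by Brouwer's theorem. By pseudo-monotonicity, every Nash equilibrium $a^*$ also satisfies
$$(M(a),a-a^*)\ge0\quad\text{for all }a\in A. \tag{2}$$

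For the original algorithm, and only for it, we need to control the case of equality in (2).

**Assumption 4.** There is a Nash equilibrium $a^*$ such that every $a\in A$ with $(M(a),a-a^*)=0$ is a Nash equilibrium.

**Remark 1.** Given Assumptions 1 and 2, this holds in each case below. Let $a^*$ be an equilibrium and let $(M(a),a-a^*)=0$.

- *$M$ is strictly monotone.* Then (1) forces $a=a^*$. The condition remarked on by Tatarenko and Kamgarpour (2018) is that equality in (2) implies $a=a^*$, so it is covered too.
- *$M$ is pseudo-monotone plus.* Then $M(a)=M(a^*)$, so $(M(a),c-a)=(M(a^*),c-a^*)\ge0$ for all $c\in A$.
- *$M=\nabla\Phi$.* By (2), $\Phi$ is non-decreasing along every segment in $A$ starting at $a^*$, so $a^*$ minimizes $\Phi$ over $A$. By Definition 1 with $y=a$, it is also non-decreasing along the segment from $a$ to $a^*$. Hence $a$ is a minimizer as well, and solves (1).

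## 3. Solution Approach

### 3.1 Payoff-Based Algorithm

Fix positive sequences $\gamma_t,\sigma_t$, and let $\xi_0,\xi_1,\dots$ be independent standard normal vectors in $\mathbb R^{Nd}$. At time $t$, player $i$ holds a mean $\mu^i_t$, plays the state $x^i_t=\mu^i_t+\sigma_t\xi^i_t$, and observes $J_i(x_t)$. Put
$$\alpha_t=\gamma_{t+1}\sigma_{t+1}^2,\qquad F^i_t=J_i(x_t)\,\frac{x^i_t-\mu^i_t}{\sigma_t^2}=J_i(x_t)\,\frac{\xi^i_t}{\sigma_t}.$$
Given a constant $\kappa\ge0$ and initial vectors $\mu_0,\nu_0\in\mathbb R^{Nd}$, the update is
$$\begin{aligned}\mu_{t+1}&=\mathrm{Proj}_A\big[\mu_t-\alpha_t\big(F_t+\kappa(\mu_t-\nu_t)\big)\big],\\ \nu_{t+1}&=\mathrm{Proj}_A\big[\nu_t+\alpha_t(\mu_t-\nu_t)\big].\end{aligned} \tag{3}$$
The projection acts blockwise, so each player uses only its own data. For $\kappa=0$ the anchor $\nu_t$ has no influence on $\mu_t$, and (3) is exactly the algorithm of Tatarenko and Kamgarpour (2016). Their conditions on the parameters are
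$$\sum_t\gamma_t\sigma_t^2=\infty,\qquad\sum_t\gamma_t\sigma_t^3<\infty,\qquad\sum_t\gamma_t^2<\infty. \tag{4}$$

Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$, and write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_t]$. We use the convergence theorem for martingales bounded in $L^2$ (Williams, 1991, Section 12.1).

**Theorem 1.** If the random vectors $D_t$ are $\mathcal F_{t+1}$-measurable, $\mathrm E_tD_t=0$ and $\sum_t\mathrm E\|D_t\|^2<\infty$, then $\sum_tD_t$ converges almost surely.

Our main result is the following.

**Theorem 2.** Let Assumptions 1–3 and conditions (4) hold, and let $\sigma_t$ be non-increasing. Suppose that either

- **(a)** $\kappa=0$ and Assumption 4 holds, or
- **(b)** $\kappa>0$.

Then, for any initial vectors, $\mu_t$ converges almost surely to a (possibly random) Nash equilibrium $\mu^*$, and $x_t$ converges to $\mu^*$ in probability.

**Remark 2.** The 2016 statement is part (a) without Assumption 4 and without monotonicity of $\sigma_t$. Its proof obtains $\liminf_t(M(\mu_t),\mu_t-a)\le0$ for each $a\in A$, and concludes that some cluster point solves (1). This does not follow, because the subsequence attaining the lower limit depends on $a$.

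### 3.2 Proof of Main Result (Theorem 2)

We first bound two moments of $F_t$ and deduce the pathwise inequality (7). This inequality provides a cluster point $b$, and shows that $\mu_t\to b$ if $b$ is an equilibrium. That settles (a). One more application of (7) settles (b).

The only properties of the parameters that we use are
$$\sigma_t\to0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t\sigma_t<\infty,\qquad\sum_t\frac{\alpha_t^2}{\sigma_t^2}<\infty. \tag{5}$$
The first holds because a positive limit of $\sigma_t$ would contradict (4), and the second is part of (4). The fourth follows from $\alpha_t/\sigma_t\le\sigma_0\gamma_{t+1}$, and it implies $\sum_t\alpha_t^2<\infty$. For the third, write
$$\alpha_t\sigma_t=\gamma_{t+1}\sigma_{t+1}^3+\alpha_t(\sigma_t-\sigma_{t+1}),$$
where $\alpha_t$ is bounded and the non-negative differences telescope.

Below we take $t\ge1$, so that $\mu_t,\nu_t\in A$.

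**Step 1: two moments.** We claim that
$$\mathrm E_t\|F_t\|^2\le\frac{C}{\sigma_t^2},\qquad\|\mathrm E_tF_t-M(\mu_t)\|\le C\sigma_t. \tag{6}$$
Since $\mu_t$ and $\sigma_t$ are bounded, Assumption 3 bounds $|J_i(x_t)|$ by a fixed polynomial in $\|\xi_t\|$. This gives the first estimate.

The mean value theorem in the variable $a^i$ and the Lipschitz property of $M$ give
$$J_i(x_t)=J_i(\mu_t^i,x_t^{-i})+\sigma_t\big(M^i(\mu_t),\xi_t^i\big)+r^i_t,\qquad|r^i_t|\le L\sigma_t^2\|\xi_t\|^2 .$$
Multiply by $\xi_t^i/\sigma_t$ and apply $\mathrm E_t$. The first term contributes zero, because $\xi_t^i$ is centered and, given $\mathcal F_t$, independent of $x_t^{-i}$. The second contributes $M^i(\mu_t)$. The third contributes a vector of norm at most $L\sigma_t\mathrm E\|\xi_t\|^3$. This proves (6).

**Step 2: a pathwise inequality.** Put $\delta_t=\mu_t-\nu_t$ and $e_t=F_t-M(\mu_t)$. For $a\in A$ define
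$$V_t(a)=\|\mu_t-a\|^2+\kappa\|\nu_t-a\|^2,\qquad h_t(a)=(M(\mu_t),\mu_t-a)+\kappa\|\delta_t\|^2 .$$
Using non-expansiveness of the projections in (3) and expanding the squares, we get
$$V_{t+1}(a)+2\alpha_th_t(a)\le V_t(a)-2\alpha_t(e_t,\mu_t-a)+q_t,$$
where $q_t=\alpha_t^2\big(\|F_t+\kappa\delta_t\|^2+\kappa\|\delta_t\|^2\big)$.

The three series
$$\sum_tq_t,\qquad\sum_t\alpha_te_t,\qquad\sum_t\alpha_t(e_t,\mu_t)$$
converge almost surely. The first has non-negative terms and finite expectation, by (5) and (6). In the other two, (6) shows that the $t$-th term has conditional mean of norm at most $C\alpha_t\sigma_t$, and that its centered part has second moment at most $C\alpha_t^2/\sigma_t^2$. By (5), the conditional means are absolutely summable and Theorem 1 applies to the centered parts.

Fix a sample path on which all three series converge. None of them involves $a$, and $A$ is bounded. Summing the one-step inequality therefore gives numbers $\varepsilon_s\to0$ such that
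$$V_t(a)+2\sum_{k=s}^{t-1}\alpha_kh_k(a)\le V_s(a)+\varepsilon_s\qquad\text{for all }t\ge s\ge1\text{ and all }a\in A. \tag{7}$$
Steps 3 and 4 take place on this path, and $a$ may depend on it.

**Step 3: convergence.** Let $a^*$ be a Nash equilibrium, chosen as in Assumption 4 in case (a). By (2), both summands of $h_k(a^*)$ are non-negative. By (7), $\sum_k\alpha_kh_k(a^*)<\infty$. Since $\sum_k\alpha_k=\infty$ and $A$ is compact, there are times $s_n\to\infty$ with $h_{s_n}(a^*)\to0$ and $\mu_{s_n}\to b\in A$. Both summands of $h_{s_n}(a^*)$ then tend to zero, so
$$(M(b),b-a^*)=0\qquad\text{and}\qquad V_{s_n}(b)\to0. \tag{8}$$

Suppose that $b$ is a Nash equilibrium. Then $h_k(b)\ge0$ by (2), and (7) with $a=b$ yields
$$\sup_{t\ge s_n}\|\mu_t-b\|^2\le V_{s_n}(b)+\varepsilon_{s_n}\to0 .$$
Thus $\mu_t\to b$. Since $x_t-\mu_t=\sigma_t\xi_t\to0$ in probability, the theorem follows once $b$ is known to be an equilibrium. In case (a), this is immediate from (8) and Assumption 4.

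**Step 4: in case (b), $b$ is an equilibrium.** Since $\kappa>0$, Step 3 gives $\nu_{s_n}\to b$ and $\sum_k\alpha_k\|\delta_k\|^2<\infty$. Let $I_n=\{s_n,\dots,t_n-1\}$ be the shortest interval starting at $s_n$ for which $\tau_n:=\sum_{k\in I_n}\alpha_k\ge1$. As $\alpha_k\to0$, we have $\tau_n\to1$. By the Cauchy–Schwarz inequality,
$$\eta_n:=\sum_{k\in I_n}\alpha_k\|\delta_k\|\le\Big(\tau_n\sum_{k\ge s_n}\alpha_k\|\delta_k\|^2\Big)^{1/2}\to0 .$$
By (3), $\|\nu_{k+1}-\nu_k\|\le\alpha_k\|\delta_k\|$. So $\|\mu_k-b\|\le\|\delta_k\|+\eta_n+\|\nu_{s_n}-b\|$ for $k\in I_n$, and hence
$$\sum_{k\in I_n}\alpha_k\|\mu_k-b\|\to0. \tag{9}$$

Fix $a\in A$. Apply (7) with $s=s_n$ and $t=t_n$, and discard the non-negative terms $V_{t_n}(a)$ and $\kappa\|\delta_k\|^2$. The function $y\mapsto(M(y),y-a)$ is Lipschitz on $A$, so (9) and $\tau_n\to1$ give in the limit
$$2(M(b),b-a)\le(1+\kappa)\|b-a\|^2 .$$
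This holds for every $a\in A$. As in Minty's classical argument, replace $a$ by $b+\lambda(a-b)$ with $0<\lambda\le1$, divide by $\lambda$, and let $\lambda\to0$. We obtain $(M(b),a-b)\ge0$. By (1), $b$ is a Nash equilibrium. ∎

**Remark 3.** The proof applies to any positive sequences $\alpha_t,\sigma_t$ satisfying (5). In particular, with the unshifted step $\alpha_t=\gamma_t\sigma_t^2$, conditions (4) and $\sigma_t\to0$ suffice, without monotonicity.

## 4. Case Study

We now show that neither hypothesis added in Theorem 2(a) can be deleted. Each of the two examples refutes the 2016 statement.

### 4.1 Problem setup

We use the bilinear game that Tatarenko and Kamgarpour (2019) take from Grammatico (2018). Two players choose $u,v\in[-1,1]$ and have costs
$$J_1(u,v)=uv,\qquad J_2(u,v)=-uv .$$
The game mapping $M(u,v)=[v,-u]^\top$ is linear and satisfies $(M(a),a)=0$ for every $a$. It is therefore monotone, and Assumptions 1–3 hold. Condition (1) reads $(M(a^*),a)\ge0$ for all $a\in[-1,1]^2$, so the origin is the only Nash equilibrium.

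### 4.2 Failure of convergence

**Theorem 3.** In this game let $\kappa=0$, and take any parameters satisfying (4) with $\sigma_t$ non-increasing. For every $\mu_0$, neither $\mu_t$ nor $x_t$ converges in probability to the Nash equilibrium. In particular, $\mu_t$ does not converge to it almost surely.

*Proof.* Let $\varphi(y)=\big(\max\{1-\|y\|^2,0\}\big)^2$. Its gradient is Lipschitz and parallel to $y$, so $(\nabla\varphi(y),M(y))=0$. Moreover $\varphi(\mathrm{Proj}_A[y])=\varphi(y)$, since for $y\notin A$ both points have norm at least one.

Expanding the product in $J_i(x_t)$ shows that $\mathrm E_tF_t=M(\mu_t)$ exactly. By the Lipschitz property of $\nabla\varphi$,
$$\varphi(\mu_{t+1})=\varphi(\mu_t-\alpha_tF_t)\le\varphi(\mu_t)-\alpha_t(\nabla\varphi(\mu_t),F_t)+C\alpha_t^2\|F_t\|^2 .$$
The middle term has conditional mean zero. So, whenever $\mu_t\in A$, (6) gives
$$\mathrm E_t\varphi(\mu_{t+1})\le\varphi(\mu_t)+K\alpha_t^2/\sigma_t^2, \tag{10}$$
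with a constant $K$ depending only on $\sigma_0$.

By (5), we can choose $s\ge1$ with $K\sum_{t\ge s}\alpha_t^2/\sigma_t^2\le1/2$. Given $\mathcal F_{s-1}$, the vector $\mu_{s-1}-\alpha_{s-1}F_{s-1}$ is a non-constant polynomial in the Gaussian vector $\xi_{s-1}$, so its norm exceeds one with positive probability. Hence the event $B=\{\varphi(\mu_s)=0\}\in\mathcal F_s$ has positive probability. Summing (10) gives
$$\mathrm E[\varphi(\mu_t)\mid B]\le\tfrac12\qquad\text{for all }t\ge s .$$
If $\mu_t\to0$ in probability, the left side would tend to $\varphi(0)=1$, a contradiction. The claim for $x_t$ follows because $x_t-\mu_t\to0$ in probability. ∎

**Remark 4.** The probability of convergence can be arbitrarily small. For $\mu_0=[1,0]^\top$, Fatou's lemma and (10) give
$$\Pr(\mu_t\to0)\le K\sum_{t\ge0}\alpha_t^2/\sigma_t^2 .$$
Replacing $\gamma_t$ by $c\gamma_t$ preserves (4) and multiplies this bound by $c^2$. With any $\kappa>0$, on the other hand, Theorem 2(b) gives $\mu_t\to0$ almost surely.

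### 4.3 Oscillating variance

Conditions (4) alone do not suffice, even if $M$ is strongly monotone and $\sigma_t\to0$. Take one player with $A=[-1,1]$ and $J(a)=1+a^2$, so that the only equilibrium is $0$. Let $\gamma_t=(t+1)^{-0.51}$ and
$$\sigma_t=\begin{cases}(t+1)^{-0.2},&t\text{ odd},\\(t+2)^{-0.91},&t\text{ even}.\end{cases}$$
Then (4) holds. For even $t$ we have $\alpha_t=\sigma_t$, so
$$\mu_{t+1}=\mathrm{Proj}_A\big[\mu_t-J(x_t)\xi_t-\kappa\alpha_t(\mu_t-\nu_t)\big].$$
Since $J\ge1$ and $\alpha_t\to0$, this equals $-1$ whenever $t$ is large and $\xi_t\ge3$. By independence, $\xi_t\ge3$ for infinitely many even $t$ almost surely. Thus $\Pr(\mu_t\to0)=0$ for every $\kappa\ge0$.

## 5. Conclusion

The main theorem of Tatarenko and Kamgarpour (2016) fails as stated, both because the iterates can circle an equilibrium and because its parameter conditions allow the variance to oscillate. For non-increasing variance, its conclusion holds for the original algorithm under Assumption 4. With an anchor, it holds in all games of the original class. Both results follow from inequality (7). The argument gives no rate of convergence, and obtaining one for the anchored algorithm is a natural next step.
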